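# The Eigenvalues of Alternating Circulant Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

An alternating circulant matrix takes each of its columns at random from one of $m$ independent circulant matrices. Mukuta, Ushiku, and Harada introduced it as a fast substitute for a matrix with independent entries. We ask what alternation does to the eigenvalues. For each fixed $m\ge2$, we prove that their distribution converges to an explicit law $\mu_m$. The law is the same for all weights with unit variance and finite differential entropy. Its density has a strict local minimum at the origin, although the density for $m=1$ has its maximum there. For Gaussian weights, the circular law holds whenever $m\to\infty$, however slowly. The matrix is non-normal and, for fixed $m$, contains only linearly many random variables. We control its small singular values by combining an inequality for stable polynomials with an expansion property created by the alternation.

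## 1 Introduction

Structured random matrices accelerate random features because they can be stored and applied cheaply. It is therefore useful to know which properties of a dense random matrix survive the replacement.

Mukuta, Ushiku, and Harada (2018) mix the columns of $m$ circulant matrices of size $d$, with $m=2$ or $m=\log_2d$, and study the covariance of the resulting features. We study the spectrum of their matrix $W$, scaled by $1/\sqrt d$. A single circulant has a complex Gaussian eigenvalue law, whereas independent entries give the uniform law on the unit disk.

The methods for these two cases do not apply directly in between. Alternation destroys the Fourier diagonalization. Each weight also occurs about $d/m$ times, so the usual least singular value estimates are unavailable.

We show that the limit is a rotation-invariant law $\mu_m$. With $\rho=mr^2$, it is given by

$$\mu_m(|\lambda|\le r)=\rho\int_0^1e^{-\rho u}\Big(\frac{1-u}{1-u+tu}\Big)^{m-1}du,\tag{1}$$

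where $t=t(\rho)$ is the unique positive solution of

$$(m-1+t)\int_0^1e^{-\rho u}\frac{(1-u)^{m-1}}{(1-u+tu)^m}\,du=1.\tag{2}$$

Our contributions are the following.

- We prove convergence to $\mu_m$ for every fixed $m\ge2$. This covers the Gaussian weights of the Gaussian kernel and the exponential weights of the reciprocal-semigroup kernel.
- We prove the circular law for Gaussian weights and any $m\to\infty$, including $m=\log_2d$.
- We show that $\mu_m$ has a dip at the origin and a tail asymptotic to $e^{-mr^2}$. In particular, no fixed $m$ gives the circular law.

## 2 Background

Let the weights $w^{(l)}_j$, for $1\le l\le m$ and $j\in\mathbb Z_d$, be real and i.i.d. with variance one and arbitrary mean. Independently, let the *colors* $c_j$ be i.i.d. uniform on $\{1,\dots,m\}$. The alternating circulant matrix is

$$W_{ij}=w^{(c_j)}_{i-j},\qquad\text{that is,}\qquad W=\sum_l\operatorname{circ}(w^{(l)})P_l,$$

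where $P_l$ projects onto the coordinates of color $l$. The weights have *finite entropy* if they have a density $f$ with $\int f\log^+f<\infty$. Every bounded density qualifies.

Besides standard concentration inequalities, we use three known results.

**Girko's criterion** (Tao, Vu, and Krishnapur 2010; Bordenave and Chafaï 2012). Suppose that $\|M_d\|_F^2/d$ is bounded in probability, and that $\frac1d\log|\det(M_d-z)|^2\to L(z)$ in probability for every $z\in\mathbb C$. Then the eigenvalue distribution of $M_d$ converges weakly in probability to $\Delta L/4\pi$.

**Stable polynomials** (Anari and Oveis Gharan 2017, Theorem 1.1). Let $p,q$ be multilinear polynomials with nonnegative coefficients $p_S,q_S$. Suppose that they are stable, meaning nonzero whenever all variables have positive imaginary part. Then, for vectors $\alpha$ with entries in $(0,1]$ and in multi-index notation,

$$\sum_Sp_Sq_S\ge\alpha^\alpha(1-\alpha)^{1-\alpha}\inf_{u>0}\frac{p(u)}{u^\alpha}\,\inf_{u>0}\frac{q(u)}{u^\alpha}.\tag{3}$$

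**Small-ball inequality** (Carbery and Wright 2001). A nonzero polynomial $Q\ge0$ of degree at most four in any number of Gaussian variables satisfies $\Pr[Q\le\varepsilon EQ]\le C\varepsilon^{1/4}$, with $C$ absolute. Hence

$$E\big[(EQ/Q)^{1/8}\big]\le C.\tag{4}$$

## 3 Related Work

Table 1 places our results among the known eigenvalue laws.

Table 1: Limiting eigenvalue laws.

| Matrix | Random variables | Fourier diagonalization | Limit |
|---|---|---|---|
| Circulant | $d$ | Yes | Complex Gaussian |
| Independent entries | $d^2$ | No | Circular |
| Alternating, fixed $m\ge2$ (this paper) | $O(d)$ | No | $\mu_m$ |
| Alternating, Gaussian, $m\to\infty$ (this paper) | $O(md)$ | No | Circular |

**Circulant-type matrices.** The closest result is the case $m=1$ (Bose and Mitra 2002; Meckes 2009). Extensions treat $k$-circulants (Bose, Mitra, and Sen 2009), non-abelian groups (Adamczak 2021), and sparse circulants (Beker 2025). They rely on an exact decomposition into blocks, which random alternation destroys. In the Hermitian setting, Koloğlu et al. (2010) study block circulants, and Banerjee and Talukdar (2026) approach the semicircle law with $O(d)$ variables.

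**Asymptotic freeness.** Fourier conjugation is known to make independent random diagonal matrices asymptotically free (Tulino et al. 2010; Anderson and Farrell 2014). Theorem 2(a) is a variant of this fact. Our calculation in the free limit uses the derivation identity of Voiculescu (1999), in the manner of Pastur and Vasilchuk (2000). Freeness alone does not determine the eigenvalues of a non-normal matrix.

**Determinant bounds.** Śniady (2002) obtains eigenvalue convergence by adding dense Gaussian noise. Han and Song (2026) develop a second-moment method for independent entries with a variance profile. We compare the determinant with a mixed discriminant, a connection exploited by Barvinok (1999), and then with its capacity (Gurvits 2006). The principle that expansion bounds scaling factors appears in Kwok, Lau, and Ramachandran (2019). Our use of fractional moments is inspired by Aizenman and Molchanov (1993).

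## 4 Spectrum of Alternating Circulant Matrices

### 4.1 Method

Let $F$ be the unitary Fourier matrix, with rows $F_k$. Define

$$\hat w_{kl}=(Fw^{(l)})_k,\qquad\varphi_{kl}=F_kP_l,\qquad S_k=\sum_l\varphi_{kl}^*\varphi_{kl}.$$

Then $\sum_kS_k=I$ and $\operatorname{tr}S_k=1$. We write $S_J=\sum_{k\in J}S_k$. The matrix $X=F(W/\sqrt d-z)$ has rows

$$X_k=\sum_l(\hat w_{kl}-z)\varphi_{kl}.$$

We need the limit at $s=0$ of

$$L_d(z,s)=\tfrac1d\log\det(X^*X+s).$$

We first find it for $s>0$. To reach $s=0$, put $v_{k0}=X_k$ and $v_{kl}=\eta\varphi_{kl}$ for $l\ge1$. By Cauchy–Binet, $\det(X^*X+\eta^2)$ is the sum of the squared absolute determinants of all $d$-element selections of these vectors. Keeping only the selections with one vector for each $k$ gives

$$Z(\eta)=\sum_{\ell\in\{0,\dots,m\}^d}\big|\det(v_{k,\ell_k})_k\big|^2.$$

This is nondecreasing in $\eta$, and $Z(0)=|\det X|^2$. Expansion of the coloring will compare $\det(X^*X+\eta^2)$ with $Z(\eta)$. Randomness of the weights will compare $Z(\eta)$ with $Z(0)$.

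### 4.2 Analysis

We begin with the coloring. Let $\lambda_h=\frac1d\#\{j:c_j=c_{j+h}\}$. Call the coloring *mixed* if $\lambda_h\le2/3$ for all $h\ne0$.

**Theorem 1.** *For $m\ge2$, the coloring is mixed with probability at least $1-de^{-d/72}$. In that case, the matrix $A=(\operatorname{tr}S_kS_{k'})_{k,k'}$ satisfies $I-A\succeq\frac13I$ on $\mathbf 1^\perp$, and for every $J$,*

$$\operatorname{tr}S_J(I-S_J)\ge\tfrac16\min(|J|,d-|J|).\tag{5}$$

*Proof.* For $h\neq0$, we have $E\lambda_h=1/m\le1/2$, and one color changes $\lambda_h$ by at most $2/d$. McDiarmid's inequality gives the probability bound. Moreover,

$$A_{kk'}=\sum_l|F_kP_lF_{k'}^*|^2=\frac1d\sum_h\lambda_he^{2\pi i(k-k')h/d}.$$

Thus $A$ is circulant with eigenvalues $\lambda_h$, and $A\mathbf 1=\mathbf 1$. The left side of (5) equals $\mathbf 1_J^\top(I-A)\mathbf 1_J\ge|J|(d-|J|)/(3d)$. □

Next, we identify the singular values. Let $g\in\mathbb C^m$ be a standard complex Gaussian row vector, with $E|g_l|^2=1$. Let $\mathcal B$ be the algebra of bounded functions of $g$. In a free product with trace $\tau$, take mutually orthogonal projections $p_1,\dots,p_m$ of trace $1/m$, free from $\mathcal B$. Set $x=\sum_lg_lp_l$.

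**Theorem 2.** *For all $z\in\mathbb C$ and $s>0$, we have*

$$L_d(z,s)\to L(z,s):=\tau\log(|x-z|^2+s)$$

*in probability in each of the following cases.*

*(a) The number $m$ is fixed.*

*(b) The weights are standard Gaussian, $m\to\infty$, and $x$ is replaced by a circular element.*

*Proof.* Since $E\|X\|_F^2=O(d)$, it suffices to prove weak convergence of the singular value distribution.

(a) Centering the weights is a rank-one change. By Mirsky's inequality, singular value distributions are continuous in the normalized Frobenius norm, and likewise in $L^2(\tau)$. We may therefore assume that each weight is a centered, unit-variance, Lipschitz function of a Gaussian variable.

Let $q$ be a function on $\mathbb C^m$ that is bounded together with each of its derivatives. Put $T_q=F^*\operatorname{diag}(q(\hat w_k))F$, and suppose that $Eq(g)=0$. Lindeberg replacement gives $Eq(\hat w_k)=O(d^{-1/2})$ whenever $2k\ne0$. Each entry

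$$\frac1d\sum_kq(\hat w_k)e^{2\pi ikh/d}$$

of $T_q$ is an $O(d^{-1/2})$-Lipschitz function of the Gaussian variables. Hence all entries are $O(d^{-1/2}\log d)$ with probability tending to one.

Take such functions $q_1,\dots,q_r$, and take $D_i=\operatorname{diag}(\pi_i(c_j))_j$ with $E\pi_i(c_j)=0$. Expand

$$E_c\Big|\tfrac1d\operatorname{tr}T_{q_1}D_1\cdots T_{q_r}D_r\Big|^2.$$

A term survives only if each of its $2r$ indices is repeated. There are $O(d^r)$ such terms, so the expectation is $O(d^{-2}\log^{2r}d)$. Also, $\frac1d\operatorname{tr}T_{q_i}$ and $\frac1d\operatorname{tr}D_i$ tend to zero. These relations give asymptotic freeness in probability.

Apply this to the functions $\chi(g_l)$, where $\chi$ is smooth, compactly supported, equal to the identity on a large disk, and satisfies $|\chi(u)|\le|u|$. Since $E|\hat w_{kl}|^4=O(1)$, Mirsky's inequality removes the cutoff.

(b) Apply Wick's formula to the normalized trace of a word of length $2r$ in $W/\sqrt d$ and its transpose. Two paired entries must have the same difference $i-j$ and the same column color. Each pairing thus has $r$ difference parameters and one starting index.

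If some pair joins two factors of the same type, closure of the walk holds for at most a fraction $2/d$ of the parameters. Otherwise closure is automatic. The column indices of a pair then differ by the signed sum of the parameters of the pairs that cross it. So a noncrossing pairing contributes $1$, and a crossing pairing contributes at most $1/d+1/m$. The expected $*$-moments therefore converge to those of a circular element.

The colors and the frequency blocks $(\hat w_k,\hat w_{-k})$ are independent, and each changes $X$ by rank at most two. By Efron–Stein, the distribution function of the singular values has variance $O(1/d)$ at each point. □

We now evaluate the limit for fixed $m\ge2$. Put

$$\rho=m|z|^2,\qquad U=\frac1m\Big|\sum_l(g_l-z)\Big|^2,\qquad V=\|g-z\mathbf 1\|^2-U.$$

The variables $U$ and $V$ are independent, with

$$Ee^{-vU}=\frac{e^{-\rho v/(1+v)}}{1+v},\qquad Ee^{-vV}=(1+v)^{1-m}.\tag{6}$$

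**Theorem 3.** *As $s\downarrow0$, $L(z,s)$ converges to*

$$L(z)=\max_{t>0}\Big\{E\log(U+tV)-(m-1)\log\Big(1+\frac t{m-1}\Big)\Big\}-\log m.\tag{7}$$

*The maximizer is the unique positive solution of (2).*

*Proof.* In the variable $\omega=t/(m-1+t)$, the expression in braces is

$$E\log\big((1-\omega)U+(m-1)\omega V\big)+(m-2)\log(1-\omega).$$

Its second derivative is strictly negative. A critical point is therefore unique, nondegenerate, and maximizing. The critical point equation is

$$E\frac V{U+tV}=\frac{m-1}{m-1+t}.\tag{8}$$

Using (6) and the substitution $u=v/(1+v)$ turns this into (2). Existence will follow from Step 3.

*Step 1: a resolvent identity.* For $R\ge1$, set $\theta=\min(1,R/\|g-z\mathbf 1\|)$ and $b=\theta(g-z\mathbf 1)$. Define

$$\tilde x=\sum_lb_lp_l,\qquad G=(\tilde x^*\tilde x+s)^{-1},\qquad B=b^*b,\qquad N=(p_lGp_{l'})_{l,l'}.$$

We apply $\tau$ to matrices entrywise. Traciality and exchangeability give $\tau(N)=\nu I$, where $\nu=\tau(G)/m$. Put $M=\tau(NB)$ and $Y=(I-M)/\nu$. Since $\operatorname{tr}M=\tau(G\tilde x^*\tilde x)=1-ms\nu$,

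$$\operatorname{tr}Y=(m-1)/\nu+ms.\tag{9}$$

Let $\partial$ be the derivation with $\partial p_l=0$ and $\partial a=a\otimes1-1\otimes a$ for $a\in\mathcal B$. Freeness gives $(\tau\otimes\tau)\partial=0$ on centered alternating words, and hence on all polynomials. A Neumann series extends this identity to the entries of $Na$. Since $\partial N=-NB\otimes N+N\otimes BN$, we obtain

$$(I-M)\,\tau(Na)+\nu\,\tau(BNa)=\nu\,\tau(a)I\qquad(a\in\mathcal B).$$

Thus the conditional expectation of $N$ onto $\mathcal B$ is $(Y+B)^{-1}$. In particular,

$$E(Y+B)^{-1}=\nu I.\tag{10}$$

For the column $\mathbf p=(p_l)_l$, we have

$$0\preceq N=\mathbf p\big(\mathbf p^*(s+B)\mathbf p\big)^{-1}\mathbf p^*\preceq(s+B)^{-1}.$$

Taking conditional expectations shows that $Y$ is Hermitian and $Y\succeq sI$. By exchangeability, $Y$ acts as a scalar $Y_1>0$ on $\mathbf 1$ and as a scalar $Y_2>0$ on $\mathbf 1^\perp$.

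*Step 2: the determinant.* We claim that

$$\tau\log(\tilde x^*\tilde x+s)=E\log\det(Y+B)+(m-1)\log\nu-\log m.\tag{11}$$

By (9) and (10), both sides have derivative $m\nu$ in $s$. As $s\to\infty$, we have $\nu\sim1/(ms)$ and $M\to0$, so both sides are $\log s+o(1)$. This proves the claim.

Set $t=Y_1/Y_2$, $y=\nu Y_2$, and $Q=Y_1+\theta^2(U+tV)$. The right side of (11) becomes

$$E\log Q+(m-1)\log y-\log m.\tag{12}$$

The Sherman–Morrison formula in (10), followed by (9), gives

$$1-ty=E\frac{\theta^2U}Q,\qquad(m-1)(1-y)=E\frac{t\theta^2V}Q,\qquad E\frac{Y_1}Q=ms\nu.\tag{13}$$

*Step 3: the limit.* Let $s\downarrow0$, with $R=R(s)\to\infty$ fast enough that (11) differs from $L(z,s)$ by $o(1)$.

The first two equations in (13) give $ty\le1$, $y\le1$, and $(m-1)y\ge m-2+E\frac U{U+tV}$. Hence

$$(m-2)t+E\frac{tU}{U+tV}\le m-1.$$

This bounds $t$ from above. For $m=2$, we use here that $E(U/V)=\infty$.

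The third equation gives $Y_1E(Y_1/Q)=ms\,ty\le ms$, so $Y_1\to0$. The first gives $E(\theta^2V/Q)\le y\le1$. Since $E(V/U)=\infty$, Fatou's lemma keeps $t$ away from zero.

At any limit point, (13) now yields $ty=(m-1)(1-y)=E\frac{tV}{U+tV}$. Thus $y=(m-1)/(m-1+t)$, and (8) holds. Eventually,

$$\min(1,\|g-z\mathbf 1\|^{-2})\,U\le Q\le1+U+CV.$$

Dominated convergence therefore takes (12) to (7). □

We turn to the small singular values. The next statement is deterministic and uniform in $m$.

**Theorem 4.** *For $\delta,\eta_0\in(0,1)$ and $\Lambda\ge1$, there is $\eta_1>0$, depending only on these numbers, with the following property. Suppose that the coloring is mixed and that a $d\times d$ matrix $X$ satisfies*

$$\|X\|_F^2\le\Lambda d,\qquad Z(\eta_0)\le e^{\delta d}|\det X|^2.$$

*Then $\det(X^*X+\eta_1^2)\le e^{2\delta d}|\det X|^2$.*

*Proof.* Write $\eta=e^{-a}$ with $a\ge0$, and $\eta_0=e^{-a_0}$. For $y\in\mathbb R^d$, define

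$$H_J=\sum_{k\in J}e^{y_k}(X_k^*X_k+\eta^2S_k),\qquad\Phi(y,a)=\log\det H-\sum_ky_k,$$

where $H$ is the sum over all $k$. By Cauchy–Binet, $\Phi$ is jointly convex and at least $\log|\det X|^2$. It is unchanged by adding a constant to $y$.

We also have $\Phi(y,a)\ge-2ad+\Phi_0(y)$, where

$$\Phi_0(y)=\log\det\Big(\sum_ke^{y_k}S_k\Big)-\sum_ky_k.$$

This convex function has value zero, gradient zero, and Hessian $I-A$ at the origin. By Theorem 1, it is nonnegative and coercive on $\mathbf 1^\perp$. Hence $\Phi(\cdot,a)$ has a minimizer, which we denote by $y$.

*Step 1: the minimum is close to $\log Z$.* Discard any zero vectors $v_{kl}$, and put $\alpha_{kl}=e^{y_k}v_{kl}H^{-1}v_{kl}^*$. Stationarity says that $\sum_{l\ge0}\alpha_{kl}=1$ for each $k$. Apply (3) to the stable polynomials

$$p(u)=\det\sum_{k,l}u_{kl}v_{kl}^*v_{kl},\qquad q(u)=\prod_k\sum_lu_{kl}.$$

The left side of (3) is $Z(\eta)$. By convexity in $\log u$, the first infimum is attained at $u_{kl}=e^{y_k}$ and equals $e^{\Phi(y,a)}$. The second equals $\alpha^{-\alpha}$ by the weighted AM–GM inequality.

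Put $\beta=\frac1d\sum_k\sum_{l\ge1}\alpha_{kl}$ and $h(u)=u\log(e/u)$. Using $-(1-\alpha)\log(1-\alpha)\le\alpha$ for the terms with $l\ge1$, and then concavity of $h$, we get

$$\Phi(y,a)\le\log Z(\eta)+d\,h(\beta).\tag{14}$$

Since $h\le1$, taking $a=a_0$ gives $\log|\det X|^2\ge-(2a_0+2)d$. Therefore

$$\Phi(0,0)-\log|\det X|^2\le C_0d,\qquad C_0=2a_0+2+\log(1+\Lambda).\tag{15}$$

The gradient of $\Phi$ at $(y,a)$ is $(0,-2d\beta)$. Convexity gives $\Phi(0,0)\ge\Phi(y,a)+2ad\beta$, so

$$\beta\le C_0/(2a).\tag{16}$$

*Step 2: expansion bounds the minimizer.* Relabel and shift so that $y_1\ge\dots\ge y_d$ and $y_{\lceil d/2\rceil}=0$. For $1\le i<d$, set

$$u=\min(i,d-i),\qquad j=i+1+\lfloor u/16\rfloor\le d,\qquad\theta=\frac u{48d}.$$

Let $\Pi$ be the spectral projection of $S=S_{\{1,\dots,i\}}$ on $[\theta,1]$. Since $2S-S^2\preceq\Pi+2\theta I$, inequality (5) gives $\operatorname{rank}\Pi\ge i+u/8$.

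Let $J=\{1,\dots,j-1\}$, $K=X^*X+I$, and $R=\theta e^{y_i-y_j-2a}$. Then $H_J\succeq e^{y_j}R\Pi$ and $H_{J^c}\preceq e^{y_j}K$. The quantity $\operatorname{tr}H_J(H_J+H_{J^c})^{-1}$ increases with $H_J$ and decreases with $H_{J^c}$. By stationarity, it equals $j-1$. Thus

$$i+\frac u{16}\ge\operatorname{tr}R\Pi(R\Pi+K)^{-1}\ge\operatorname{rank}\Pi-\frac{\operatorname{tr}K}R\ge i+\frac u8-\frac{2\Lambda d}R.$$

The middle inequality uses $\langle e,T^{-1}e\rangle\ge\langle e,Te\rangle^{-1}$ on an orthonormal basis of the range of $\Pi$. Consequently,

$$y_i-y_j\le2a+\log(1536\Lambda d^2/u^2).$$

Start at $n\le d/2$ and iterate $i\mapsto j$. Each step has length at least $u/16$, so the index reaches or passes $d+1-n$ in $O(\log(d/n))$ steps. Throughout these steps, $u\ge n$. Hence, for an absolute constant $C$,

$$|y_n|,\ |y_{d+1-n}|\le C\psi_a(n/d),\qquad\psi_a(u)=\log(e/u)\,\big(a+\log(\Lambda/u)\big).\tag{17}$$

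*Step 3: removing the scaling.* Let $G=(X^*X+\eta^2)^{-1}$ and $\kappa(a)=\eta^2\operatorname{tr}G/d$. Then

$$\partial_{y_k}\Phi(0,a)=\eta^2\operatorname{tr}(S_kG)-(1-X_kGX_k^*).$$

Each of the two terms lies in $[0,1]$ and sums over $k$ to $d\kappa(a)$. The gradient therefore has $\ell_\infty$ norm at most $1$ and $\ell_1$ norm at most $2d\kappa(a)$. Since $\psi_a$ is decreasing, convexity and (17) give

$$\Phi(0,a)-\Phi(y,a)\le-\langle\nabla_y\Phi(0,a),y\rangle\le2Cd\int_0^{\kappa(a)}\psi_a(u)\,du.\tag{18}$$

*Step 4: choosing the scale.* We have $\partial_a\Phi(0,a)=-2d\kappa(a)$, so (15) gives $\int_0^\infty\kappa\le C_0/2$. Put $\varepsilon=\delta/(8C)$. Direct integration shows that

$$\int_0^{\varepsilon/(a\log a)}\psi_a(u)\,du\to\varepsilon\qquad(a\to\infty).$$

Choose $a_1\ge\max(3,C_0)$ so that, for $a\ge a_1$, this integral is at most $2\varepsilon$ and $h(C_0/(2a))\le\delta/2$. Then choose $a_2$ with

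$$\int_{a_1}^{a_2}\frac{\varepsilon\,da}{a\log a}>\frac{C_0}2.$$

Some $a\in[a_1,a_2]$ must satisfy $\kappa(a)\le\varepsilon/(a\log a)$. For this $a$, inequalities (14), (16), and (18) give

$$\log\det(X^*X+e^{-2a})\le\log Z(\eta_0)+\delta d.$$

The claim follows with $\eta_1=e^{-a_2}$. □

It remains to verify the hypothesis on $Z$.

**Theorem 5.** *Suppose either that $m$ is fixed and the weights have finite entropy, or that $m=m(d)$ is arbitrary and the weights are standard Gaussian. For every $z$ and $\delta>0$, there is $\eta_0\in(0,1)$ such that $X=F(W/\sqrt d-z)$ satisfies*

$$\Pr\big[Z(\eta_0)>e^{\delta d}|\det X|^2\big]\to0.$$

*Proof.* Fix the colors. First suppose that each weight is an arbitrary constant plus an independent $N(0,\sigma^2)$ variable. Then

$$X_k=X_k^0+\sigma\sum_l\xi_{kl}\varphi_{kl},\qquad\xi_{-k,l}=\overline{\xi_{kl}},$$

where $X^0$ is deterministic. Variables in different orbits $\{k,-k\}$ are independent.

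Regard $\det X=P(\xi)$ as a formal polynomial in all the $\xi_{kl}$. It is affine in each vector $\xi_k$. It is nonzero, because setting every variable to $\zeta$ gives $\det(X^0+\sigma\zeta F)$. Moreover,

$$Z(\eta)=\sum_J(\eta/\sigma)^{2|J|}D_J,\qquad D_J=\sum_{\ell\in\{1,\dots,m\}^J}\Big|\Big(\prod_{k\in J}\partial_{\xi_{k,\ell_k}}\Big)P\Big|^2.$$

Fix $J$, and let $O_1,\dots,O_r$ be the orbits that meet it. Define $N_0=|P|^2$ and $N_i=E_{O_i}N_{i-1}$.

For a two-element orbit, the polynomials

$$1,\qquad\xi_{kl},\qquad\xi_{-k,l},\qquad\xi_{kl}\xi_{-k,l'}-\mathbf 1_{l=l'}$$

are orthonormal. For a one-element orbit, use $1$ and the $\xi_{kl}$. Expand $P$ in products of these polynomials. The expansion shows that $P\ne0$ almost surely.

For each basis element, at most one labeling $\ell$ of $J$ gives a nonzero derivative. For a fixed $\ell$, differentiation maps the surviving basis elements injectively to basis elements. Hence $E_{O_1,\dots,O_r}D_J\le N_r$.

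Each $N_{i-1}$ has degree at most four in the real Gaussian coordinates of $O_i$. The ratio $N_i/N_{i-1}$ does not depend on the earlier orbits. Integrating in the order $O_1,\dots,O_r$ and applying (4) gives $E(N_r/N_0)^{1/8}\le C^{|J|}$. By Cauchy–Schwarz and Jensen,

$$E(D_J/N_0)^{1/16}\le\big(E(D_J/N_r)^{1/8}\big)^{1/2}\big(E(N_r/N_0)^{1/8}\big)^{1/2}\le C^{|J|}.$$

Since $u\mapsto u^{1/16}$ is subadditive, summing over $J$ yields

$$E\big(Z(\eta)/|\det X|^2\big)^{1/16}\le\big(1+C(\eta/\sigma)^{1/8}\big)^d.$$

Choose $\eta_0$ with $C(\eta_0/\sigma)^{1/8}\le\delta/32$. By Markov's inequality, the event in the theorem has probability at most $e^{-\delta d/32}$. This settles the Gaussian case. The exponent does not depend on $\sigma$, which allows a change of measure.

Let $f$ have finite entropy, and let $\gamma_\sigma$ be the $N(0,\sigma^2)$ density. Set

$$\tilde f=\big((1-\varepsilon)f+\varepsilon\gamma_1\big)*\gamma_\sigma.$$

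For $\sigma\le1$, we have $\log(f/\tilde f)(w)\le\log^+f(w)+w^2/2+C_\varepsilon$. The right side is integrable against $f$. As $\sigma\to0$, $\tilde f$ converges almost everywhere to $(1-\varepsilon)f+\varepsilon\gamma_1$. Reverse Fatou gives

$$\limsup_{\sigma\to0}\int f\log(f/\tilde f)\le-\log(1-\varepsilon).$$

Choose $\varepsilon$ and $\sigma$ so that this relative entropy is below $\delta/(64m)$.

By conditioning, the bound $e^{-\delta d/32}$ holds for weights with density $\tilde f$. By the law of large numbers under $f$, the likelihood ratio of all $md$ weights is at most $e^{\delta d/64}$ with probability $1-o(1)$. The probability under $f$ is therefore at most $e^{-\delta d/64}+o(1)$. □

We can now prove the main result.

**Theorem 6.** *As $d\to\infty$, the eigenvalue distribution of $W/\sqrt d$ converges weakly in probability to*

*(a) the law $\mu_m$ of (1) and (2), if $m\ge2$ is fixed and the weights have unit variance and finite entropy;*

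*(b) the uniform law on the unit disk, if $m\to\infty$ and the weights are standard Gaussian.*

*Proof.* Fix $z$ and $\varepsilon,\delta\in(0,1)$. Choose $\Lambda$ so that $\Pr[\|X\|_F^2>\Lambda d]\le\varepsilon$. By Theorems 1, 4, and 5, there is $\eta_1>0$ such that

$$L_d(z,s)-2\delta\le L_d(z,0)\le L_d(z,s)\qquad(0<s\le\eta_1^2)$$

with probability at least $1-\varepsilon-o(1)$. Theorem 2 then gives $L_d(z,0)\to\lim_{s\downarrow0}L(z,s)$ in probability, and Girko's criterion applies.

In case (b), the limit is the Brown measure of a circular element, which is uniform on the disk (Haagerup and Larsen 2000).

In case (a), the potential (7) is radial, so $\Delta L/4\pi$ gives mass $\rho\,\partial_\rho L$ to the disk of radius $r$. At the maximizer, we may hold $t$ fixed while differentiating. Insert (6) into

$$E\log(U+tV)=\int_0^\infty\big(e^{-v}-Ee^{-v(U+tV)}\big)\frac{dv}v,$$

differentiate in $\rho$, and substitute $u=v/(1+v)$. This gives (1). □

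## 5 Shape of the Limit Law

We now compare $\mu_m$ with the two classical laws. The complex Gaussian and circular densities both have maximum $1/\pi$, attained at the origin. Every finite $m\ge2$ exceeds this value.

**Theorem 7.** *For $m\ge2$, the law $\mu_m$ has a real-analytic density, which near the origin equals*

$$\frac1\pi\Big(1+\frac{2m}{(m+1)(m^2-m-1)}|z|^2+O(|z|^4)\Big).$$

*Moreover, $\mu_m(|\lambda|>r)\ge e^{-mr^2}$ for every $r$, and the ratio of the two sides tends to one as $r\to\infty$.*

*Proof.* The critical point in Theorem 3 is nondegenerate. The implicit function theorem therefore makes $t(\rho)$, and hence the density, analytic. At $\rho=0$, the solution of (2) is $t=1$. Expanding (2) and using $\int_0^1u(1-u)^{m-1}du=1/(m(m+1))$ gives

$$t=1-\frac{m\rho}{m^2-m-1}+O(\rho^2).$$

Substitution into (1) yields

$$\mu_m(|\lambda|\le r)=r^2+\frac{m\,r^4}{(m+1)(m^2-m-1)}+O(r^6),$$

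which gives the stated density.

At $t=1$, the left side of (2) is at most one, so concavity gives $t(\rho)\le1$. Put

$$\ell=\int_0^1\frac{du}{1-u+tu}\le1+\log(1/t).$$

Equation (1) and Bernoulli's inequality give

$$0\le\mu_m(|\lambda|>r)-e^{-\rho}\le(m-1)\rho\,t\,\ell.$$

Splitting the integral in (2) at $u=1/2$ gives $1/m\le2/\rho+e^{-\rho/2}\ell$. For $\rho\ge4m$, it follows that $t\le\exp(1-e^{\rho/2}/(2m))$. The excess over $e^{-\rho}$ is therefore $o(e^{-\rho})$. □

For $m=2$, the density begins as $\frac1\pi(1+\frac43|z|^2)$.

The randomness of the alternation matters. If $m$ divides $d$ and the colors repeat with period $m$, then $W$ is block circulant. Gaussian weights then give the mean eigenvalue density of an $m\times m$ complex Ginibre matrix,

$$\frac1\pi e^{-m|z|^2}\sum_{k<m}\frac{(m|z|^2)^k}{k!},$$

which decreases away from the origin.

## 6 Conclusion

Random alternation produces an explicit family of eigenvalue laws connecting circulant matrices to matrices with independent entries. Two circulants already supply the expansion needed to control small singular values. With Gaussian weights, any diverging number of circulants gives the circular law, and no fixed number does.

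Three cases remain open: weights without finite entropy, such as random signs; non-Gaussian weights with $m=\log_2d$; and the Lévy weights of the exponential-semigroup kernel, which have infinite variance and need a different normalization.
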